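# Simultaneous Swap Regret beyond KL-Calibration: A Sharp Threshold at $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-Calibration (Luo, Senapati and Sharan, 2025) gives $\tilde O(T^{1/3})$ swap regret simultaneously for all proper losses that are no more curved than the log loss. We determine how far this class can be enlarged, and find that $1/3$ is a critical exponent. Take any class defined by the distribution of a loss's curvature relative to the log loss, such as an $L^r$ ball, and let $\theta$ be the exponent of its minimax *external* regret. We prove that (a) if $\theta\ge 1/3$, simultaneous swap regret has the same exponent; (b) if $\theta<1/3$, it has a strictly larger exponent, even for pseudo swap regret against an oblivious adversary.

In particular, the $L^r$ ball has minimax swap regret $\tilde\Theta(T^{1/(2r)})$ if and only if $r\le 3/2$. For bounded $G$-smooth losses we improve $\tilde O(G\,T^{1/3})$ to $\tilde O((GT)^{1/3})$, which is the best possible bound of the form $\tilde O(G^{1-2\theta}T^\theta)$. We also construct a bounded proper loss, infinitely differentiable on $(0,1)$, whose regret is arbitrarily close to $\sqrt T$. This refutes the guarantee previously stated for twice continuously differentiable losses.

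## 1 Introduction

We study online forecasting of binary outcomes. In round $t=1,\dots,T$, a forecaster draws $p_t\in[0,1]$, an adversary picks $y_t\in\{0,1\}$ without seeing the draw, and both are revealed. For a loss $\ell$ and a swap function $\sigma:[0,1]\to[0,1]$, let
$$\mathsf{SReg}^\ell_\sigma=\sum_{t=1}^T\big(\ell(p_t,y_t)-\ell(\sigma(p_t),y_t)\big),\qquad \mathsf{SReg}^\ell=\sup_\sigma\mathsf{SReg}^\ell_\sigma .$$
The external regret $\mathsf{Reg}^\ell$ restricts the supremum to constant $\sigma$. Pseudo swap regret replaces each summand by its mean over the draw of $p_t$.

Suppose that $p$ is predicted $n_p$ times, with average outcome $\rho_p$. The swap regret of the log loss is then the KL-Calibration error $\mathsf{KLCal}=\sum_p n_p\,\mathsf{KL}(\rho_p,p)$. Luo et al. (2025) achieve $\mathbb E[\mathsf{KLCal}]=\tilde O(T^{1/3})$, and transfer this bound to other proper losses by comparing curvatures. With $\ell(p)=\mathbb E_{y\sim p}[\ell(p,y)]$ the univariate form, their comparison needs a uniform bound on the *relative curvature*
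$$\kappa_\ell(x)=p(1-p)\,|\ell''(p)|\quad\text{at }p=\sin^2(\pi x/2),\quad x\in(0,1).$$
The log loss has $\kappa_\ell\equiv1$, and $x$ is the coordinate in which their discretization is uniform.

This raises two questions. How much can the uniform bound on $\kappa_\ell$ be weakened? And does the exponent $1/3$ have any intrinsic meaning, given that its counterpart $2/3$ for $\ell_1$-Calibration is not optimal (Dagan et al., 2025)?

We show that $1/3$ is exactly the exponent below which swap regret becomes harder than external regret. For the balls $\mathcal B_r=\{\ell:\|\kappa_\ell\|_{L^r(0,1)}\le1\}$, the minimax rates are as follows, with $c_r>0$.

| | External regret | Simultaneous swap regret |
|---|---|---|
| $1\le r\le 3/2$ | $\tilde\Theta(T^{1/(2r)})$ | $\tilde\Theta(T^{1/(2r)})$ |
| $3/2<r\le\infty$ | $\tilde\Theta(T^{1/(2r)})$ | $\Omega(T^{1/(2r)+c_r})$ and $\tilde O(T^{1/3})$ |

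### 1.1 Contributions and Technical Overview

Let $\mathcal L$ be the class of proper losses with values in $[-1,1]$. Its subclass $\mathcal L_2$ consists of those whose univariate form is $C^2$ on $(0,1)$, and $\mathcal L_G$ of those with $|\ell''|\le G$. We call a class *symmetric* if membership depends only on the distribution of $\kappa_\ell$.

- In Section 3, we express the external regret of a symmetric class through one function $H(s)$, the largest average of $\kappa_\ell$ on a set of measure $s$. We also show that no rate $o(\sqrt T)$ holds for every $\ell\in\mathcal L_2$, even with constants depending on $\ell$.

- In Section 4, we give an explicit forecaster that does not know the loss. With high probability, its swap regret is at most $\sup_m mH(\sqrt{m^3/T})$ up to logarithms. It also achieves $\tilde O(T^{1/3})$ KL-Calibration error together with $\tilde O(\sqrt T)$ swap regret for all of $\mathcal L$, as asked in the first two open questions of Luo et al. (2025).

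- In Section 5, we prove our main lower bound. For every $\epsilon>0$, it matches the term $mH(\sqrt{m^3/T})$ up to $m^\epsilon$ and logarithms, for values of $m$ as large as a power of $T$. The proof builds a random swap function that, in conditional expectation, moves every prediction toward the current mean.

- In Section 6, we deduce the threshold for every symmetric class, and apply the bounds to $\mathcal B_r$, to unbounded Tsallis losses, and to $\mathcal L_G$.

We do not determine the exact exponent below the threshold. In particular, we do not claim that $T^{1/3}$ is optimal for $\mathsf{KLCal}$ itself.

### 1.2 Related Work

**Simultaneous swap regret.** Hu and Wu (2024) obtain $\tilde O(\sqrt T)$ for $\mathcal L$. Fishelson et al. (2025) obtain $\tilde O(T^{1/3})$ pseudo swap regret for the squared loss, and Luo et al. (2025) extend this rate to $\mathcal B_\infty$. Tight rates are known when the benchmark uses side information (Collina et al., 2026; Hu, Tian and Yang, 2026; Okoroafor, 2026). Those lower bounds do not apply here, since $\sigma$ sees only the prediction.

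**Simultaneous external regret.** This problem was introduced by Kleinberg et al. (2023) and developed by Luo et al. (2024). Frongillo et al. (2026) characterize the minimax external regret of each proper loss up to a logarithmic factor. We use their theorem in Section 3.

**Calibration lower bounds.** Our sequence of means follows the oblivious sign-preservation tree of Dagan et al. (2025), which builds on Qiao and Valiant (2021) and is refined by Chen (2026). We add the swap function, a loss adapted to the tree, and hidden perturbations that replace their analysis of sampling noise.

The $\ell_1$-Calibration exponent $e_1$ has been characterized through sign preservation (Noarov, 2026; arXiv:2612.26869), and Noarov proves $0.58008<e_1<0.60791$. By Cauchy–Schwarz, the actual swap regret of any symmetric class has exponent at least $2e_1-1\in(0.160,0.216)$. At $\theta=0$ this is stronger than the exponent $0.143$ that our proof gives. However, it cannot give a separation when $\theta\ge0.216$, so it does not locate the threshold.

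**Algorithmic ingredients.** Our forecaster combines three known ideas: randomized defensive forecasting (Foster, 1999; Vovk and Shafer, 2005), the sine-squared grid (Kotłowski et al., 2016; Luo et al., 2025), and multi-scale or adaptively refined bins (Hu, Schneider and Wu, 2026; Huang et al., 2026). Our addition is a pointwise analysis that handles unbounded curvature.

## 2 Preliminaries and Background

**Notation.** Integrals without limits are over $(0,1)$. Let
$$\varphi(x)=\sin^2(\pi x/2),\qquad v(x)=\sqrt{\varphi(x)(1-\varphi(x))}=\tfrac12\sin\pi x .$$
Then $\varphi'=\pi v$, the function $v$ is $\frac\pi2$-Lipschitz, and $\min(x,1-x)\le v(x)\le\frac12$. We write $f^*$ for the nonincreasing rearrangement of $f\ge0$.

**Proper losses.** Every $w\ge0$ with $\int u(1-u)w(u)\,du<\infty$ defines a proper loss (Schervish, 1989) by
$$\ell(p,1)=\int_p^1(1-u)w(u)\,du,\qquad \ell(p,0)=\int_0^p u\,w(u)\,du. \tag{1}$$
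We call such losses *regular*. We identify losses that differ by a function of $y$. The univariate form satisfies $-\ell''=w$ almost everywhere, so
$$\kappa_\ell=v^2\cdot (w\circ\varphi),\qquad \int\kappa_\ell\le\frac1{2\pi}\int w .$$

For any $\ell\in\mathcal L$, the measure $-\ell''$ has mass at most $4$. Losses in $\mathcal L_2\cup\mathcal L_G$ are regular, except possibly for the values $\ell(0,1)$ and $\ell(1,0)$. Neither our forecaster nor an optimal swap function incurs these values.

**Bregman divergence.** For $\rho,p\in[0,1]$, define
$$\gamma_{\rho,p}(x)=\frac{\pi|\rho-\varphi(x)|}{v(x)}\;\mathbb I\big[\min(p,\rho)\le\varphi(x)\le\max(p,\rho)\big].$$
Taylor's formula and the substitution $u=\varphi(x)$ show that the Bregman divergence of a regular loss is
$$\mathsf{BREG}_{-\ell}(\rho,p)=\int_p^\rho(\rho-u)w(u)\,du=\int\kappa_\ell\,\gamma_{\rho,p}.$$
In particular, $\int\gamma_{\rho,p}=\mathsf{KL}(\rho,p)$. The function $(\rho-\varphi)/v=\rho\cot\frac{\pi x}2-(1-\rho)\tan\frac{\pi x}2$ is decreasing. Hence $\gamma_{\rho,p}$ decreases as $\varphi(x)$ moves from $p$ to $\rho$, and
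$$\gamma_{\rho,p}\le \frac{\pi|\rho-p|}{\sqrt{p(1-p)}}\qquad(0<p<1). \tag{2}$$

By propriety, the best swap function is $p\mapsto\rho_p$. Thus
$$\mathsf{SReg}^\ell=\sum_pn_p\,\mathsf{BREG}_{-\ell}(\rho_p,p)=\int\kappa_\ell\,\Gamma,\qquad \Gamma=\sum_pn_p\gamma_{\rho_p,p}. \tag{3}$$
The *profile* $\Gamma$ does not depend on $\ell$, and $\mathsf{KLCal}=\int\Gamma=\sup_{\ell\in\mathcal B_\infty}\mathsf{SReg}^\ell$.

We also need an averaged version. Fix a forecaster and an outcome sequence. Let $\nu=\sum_t\mathrm{Law}(p_t)$, and let $\bar\rho$ be the density of $\sum_ty_t\mathrm{Law}(p_t)$ with respect to $\nu$. Among measurable swap functions with finite expected loss, $\bar\rho$ is optimal. Therefore
$$\sup_\sigma\mathbb E[\mathsf{SReg}^\ell_\sigma]=\int\kappa_\ell\,\bar\Gamma,\qquad\bar\Gamma=\int_{[0,1]}\gamma_{\bar\rho(p),p}\,d\nu(p). \tag{4}$$

**Symmetric classes.** For $s\in(0,1]$ and a class $\mathcal C$ of regular losses, let
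$$H_\ell(s)=\frac1s\int_0^s\kappa_\ell^*,\qquad H_{\mathcal C}(s)=\sup_{\ell\in\mathcal C}H_\ell(s).$$
Both functions are nonincreasing and satisfy $H(s)\le H(1)/s$. We call $\mathcal C$ *symmetric* if $0<H_{\mathcal C}(1)<\infty$ and, whenever $\ell\in\mathcal C$ and $\kappa_{\tilde\ell}^*=\kappa_\ell^*$, also $\tilde\ell\in\mathcal C$. Balls of $L^r$, Lorentz and Orlicz norms are examples.

**Lemma 1.** *Let $g:(0,1)\to[0,\infty)$ be measurable and let $s\in(0,1]$.*

*(a) If $\int g\le a$ and $g\le a/s$, then $\int\kappa_\ell\, g\le aH_\ell(s)$.*

*(b) If $\mathcal C$ is symmetric, $0\le f\le1$ and $\int f\le s$, then $\sup_{\ell\in\mathcal C}\int\kappa_\ell\, g\ge H_{\mathcal C}(s)\int fg$.*

*Proof.* If $0\le f\le1$ and $\int f\le s$, then $\int fF\le\int_0^sF^*$ for every $F\ge0$. Taking $f=sg/a$ and $F=\kappa_\ell$ gives (a).

For (b), fix $\ell\in\mathcal C$. Some rearrangement $\kappa$ of $\kappa_\ell$ attains the Hardy–Littlewood bound $\int\kappa g=\int\kappa_\ell^*g^*$ (Bennett and Sharpley, 1988, Chapter 2). By Chebyshev's integral inequality on $(0,s)$, this is at least $H_\ell(s)\int_0^sg^*\ge H_\ell(s)\int fg$. ∎

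**Problem setting.** With infima over all randomized forecasters, define
$$\mathsf{Ext}_T(\mathcal C)=\inf\ \sup_{y\in\{0,1\}^T}\ \sup_{\ell\in\mathcal C}\ \mathbb E[\mathsf{Reg}^\ell],$$
$$\underline{\mathsf S}_T(\mathcal C)=\inf\ \sup_{y\in\{0,1\}^T}\ \sup_{\ell\in\mathcal C}\ \sup_\sigma\ \mathbb E[\mathsf{SReg}^\ell_\sigma],\qquad
\overline{\mathsf S}_T(\mathcal C)=\inf\ \sup_{\text{adaptive adversaries}}\mathbb E\Big[\sup_{\ell\in\mathcal C}\mathsf{SReg}^\ell\Big].$$
Then $\mathsf{Ext}_T\le\underline{\mathsf S}_T\le\overline{\mathsf S}_T$. We prove upper bounds on $\overline{\mathsf S}_T$ and lower bounds on $\underline{\mathsf S}_T$. For a fixed $\sigma$, pseudo and actual swap regret have the same expectation, so the lower bounds apply to both.

## 3 Limits Imposed by External Regret

Let
$$J_T(\ell)=T\sup_{q\in[0,1]}\mathbb E\big[\mathsf{BREG}_{-\ell}(\hat q,q)\big],\qquad T\hat q\sim\mathrm{Bin}(T,q).$$
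The binary case of Frongillo et al. (2026, Theorem 1.8) states the following for $T\ge2$.

- For each proper $\ell$, every forecaster has $\mathbb E[\mathsf{Reg}^\ell]\ge J_T(\ell)$ on some outcome sequence.
- One forecaster has $\mathbb E[\mathsf{Reg}^\ell]=O(J_T(\ell)\log T)$ for all proper $\ell$ and all sequences.

Both results in this section follow by estimating $J_T$. Their proofs are in Appendix A.

**Proposition 1.** *For every symmetric $\mathcal C$ and $T\ge4$,*
$$\tfrac1{64}H_{\mathcal C}(T^{-1/2})\le\mathsf{Ext}_T(\mathcal C)\le O(\log T)\,H_{\mathcal C}(T^{-1/2}).$$

So regret is governed by how strongly curvature can concentrate. Differentiability on $(0,1)$ does not limit this concentration.

**Theorem 1.** *For every sequence $\epsilon_T\to0$, there is $\ell\in\mathcal L_2$, with univariate form in $C^\infty(0,1)$, such that the following holds for all large $T$. Every forecaster has $\mathbb E[\mathsf{Reg}^\ell]\ge\epsilon_T\sqrt T$ on some outcome sequence.*

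Theorem 1 contradicts Lemma 3 and Proposition 2 of Luo et al. (2025), and the $\mathcal L_2$ parts of their Corollaries 1 and 2. That lemma, quoted from Luo et al. (2024, Lemma 2), asserts a pointwise bound on $|\ell''|$. The Lipschitz hypothesis bounds only its integral. Their results for the log loss, for $\mathcal L_G$ and for their named examples are unaffected, because these losses have bounded $\kappa_\ell$.

## 4 Achieving Swap Regret for Unbounded Curvature

A *cell* of level $j\ge0$ is an interval $I=\varphi([i2^{-j},(i+1)2^{-j}])$ with $0\le i<2^j$. Its prediction is $z_I=\varphi(x_I)$, where $x_I=(i+\frac12)2^{-j}$. Distinct cells have distinct predictions.

For each cell, the forecaster runs likelihood-ratio tests of the hypothesis that the outcomes assigned to it have mean in that cell. Let $U$ be the set of fractions in $[0,1]$ with denominator at most $T$. For $u\in U\setminus I$, let $b\in(0,1)$ be the endpoint of $I$ nearest to $u$, and put
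$$R_{I,u}(1)=\frac ub,\qquad R_{I,u}(0)=\frac{1-u}{1-b}.$$

> **Algorithm 1** (parameters $T\ge2$ and $\delta\in(0,1)$)
>
> **Initialize:** $\Lambda=8\lceil\log(T/\delta)\rceil$ and all $W_{I,u}=1$. Only the cell $[0,1]$ is active.
>
> For $t=1,\dots,T$:
> 1. For each active $I$, set $\Delta(I,y)=\sum_{u\in U\setminus I}W_{I,u}\,(R_{I,u}(y)-1)$.
> 2. Find a distribution $P$ on active cells with $\mathbb E_{I\sim P}[\Delta(I,y)]\le0$ for both $y\in\{0,1\}$.
> 3. Draw $I\sim P$, predict $z_I$, and observe $y_t$. For this $I$, multiply each $W_{I,u}$ by $R_{I,u}(y_t)$.
> 4. If $I$ has level $j$ and has now been drawn $\Lambda4^j$ times, replace it by its two children.

Step 2 is a linear program, which Appendix B shows to be feasible. Each round takes polynomially many arithmetic operations.

Let $g_I$ be the contribution of the prediction $z_I$ to the profile $\Gamma$. Bounding $\int g_I$ suffices for KL-Calibration. For other losses we also need to know where its mass lies.

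**Lemma 2.** *With probability at least $1-\delta$, every cell $I$ of every level $j$ satisfies*
$$\int g_I\le26\Lambda,\qquad g_I(x)\le\frac{100\Lambda}{2^{-j}+|x-x_I|}\quad\text{for all }x\in(0,1).$$

At most $\min(2^j,T4^{-j})$ cells of level $j$ are ever used. Applying Lemma 1(a) to each level gives the following theorem, proved in Appendix B.

**Theorem 2.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathsf{SReg}^\ell\le O(\Lambda\log^2T)\sup_{1\le m\le T^{1/3}}m\,H_\ell\Big(\sqrt{m^3/T}\Big)$$
*for all regular $\ell$ simultaneously, where $m$ ranges over the reals. On the same event,*
$$\mathsf{KLCal}=O(T^{1/3}\Lambda^{2/3}+\Lambda),\qquad\sup_{\ell\in\mathcal L}\mathsf{SReg}^\ell=O(\Lambda\sqrt T\log T).$$
*Moreover, every class $\mathcal C$ of regular losses has*
$$\overline{\mathsf S}_T(\mathcal C)\le O(\log^3T)\sup_{1\le m\le T^{1/3}}m\,H_{\mathcal C}\Big(\sqrt{m^3/T}\Big).$$

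## 5 Lower Bound for (Pseudo) Swap Regret

By Proposition 1, the term indexed by $m$ in Theorem 2 is roughly $m$ times the external regret at horizon $T/m^3$. We now show that almost all of the factor $m$ is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $k,j\ge0$ be integers, let $m=\binom{k+j}k$, and let $T\ge4^jm^3$. Every symmetric class satisfies*
$$\underline{\mathsf S}_T(\mathcal C)\ge\frac{c}{(k+2)\,2^k\log(2T)}\cdot m\,H_{\mathcal C}\Big(\sqrt{m^3/T}\Big).$$

If $k\ge1$ and $j\ge2^{1/\epsilon}k$, then $m\ge(j/k)^k\ge 2^{k/\epsilon}$. The factor $2^k$ is then at most $m^\epsilon$.

Theorem 3 follows from Lemma 1(b) and the following hard instance. Put $\Lambda_0=\log(1+8\sqrt T)$.

**Lemma 3.** *Let $k,j,m,T$ be as in Theorem 3. For every forecaster there are an outcome sequence, a swap function $\sigma$, and a loss (1) with continuous $w$ such that*
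$$w\le1,\qquad\int w\le\Lambda_0\sqrt{m^3/T},\qquad\mathbb E[\mathsf{SReg}^\ell_\sigma]\ge\frac{m}{6144\,(k+2)\,2^k}.$$

The proofs are in Appendix C. The construction has three steps.

**Step I.** The adversary plays $m$ epochs with random means $q_1,\dots,q_m$. The obstacle is that the forecaster can cancel earlier errors, while one swap function must serve all epochs. We construct a function $\Psi$, determined by the means, with $|\Psi|<2^{k+1}$ and
$$\mathbb E[\Psi(p)\mid q_1,\dots,q_i]\,(q_i-p)\ge|q_i-p|\quad\text{for all }i\text{ and }p.$$
Every prediction error therefore counts positively in expectation, including errors made in order to cancel others.

**Step II.** Each mean contains an independent hidden perturbation $\pm h$, with $h$ of order $\sqrt{m/T}$. An epoch is too short to identify it, so each prediction misses the mean by at least $h/2$ on average.

**Step III.** We concentrate the curvature near the means, with tails that decay like inverse distance. We then move each prediction $p$ by an amount proportional to $\Psi(p)$, as measured by $w$. The tails keep the second-order cost of this move below its first-order gain, however far $p$ is from the means.

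## 6 The Threshold and Its Implications

If $H_{\mathcal C}(s)\approx s^{-2\theta}$, then $mH_{\mathcal C}(\sqrt{m^3/T})\approx T^\theta m^{1-3\theta}$. Using many epochs helps the adversary exactly when $\theta<1/3$. The following results are proved in Appendix D.

**Theorem 4.** *Let $\mathcal C$ be any symmetric class. Let $\theta$, $\underline\theta$ and $\overline\theta$ be the upper limits, as $T\to\infty$, of $\log_T\mathsf{Ext}_T(\mathcal C)$, $\log_T\underline{\mathsf S}_T(\mathcal C)$ and $\log_T\overline{\mathsf S}_T(\mathcal C)$.*

*(a) If $\theta\ge1/3$, then $\underline\theta=\overline\theta=\theta$.*

*(b) If $\theta<1/3$, then*
$$\theta+c(\theta)\le\underline\theta\le\overline\theta\le\frac13,\qquad\text{where }c(\theta)=\frac{1-3\theta}5\,2^{-1/(1-3\theta)}>0 .$$
*If in addition $\mathsf{Ext}_T(\mathcal C)=T^{\theta+o(1)}$, then $\underline{\mathsf S}_T(\mathcal C)\ge T^{\theta+c(\theta)-o(1)}$ along all horizons.*

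We can also say exactly how far the $\tilde O(T^{1/3})$ guarantee extends.

**Corollary 1.**

*(a) A symmetric class has $\overline{\mathsf S}_T(\mathcal C)=\tilde O(T^{1/3})$ if and only if $H_{\mathcal C}(s)\le s^{-2/3}\,\mathrm{polylog}(2/s)$.*

*(b) The table in Section 1 holds for both $\underline{\mathsf S}_T$ and $\overline{\mathsf S}_T$. In particular, $\mathcal B_{3/2}$ has minimax swap regret $\tilde\Theta(T^{1/3})$.*

*(c) The unbounded Tsallis loss with univariate form $p^\alpha$, $0<\alpha<1$, admits $\tilde O(T^{1/3})$ swap regret if and only if $\alpha\ge2/3$.*

The class $\mathcal L_G$ is not symmetric, but it has the same threshold. The monomials $G^{1-2\theta}T^\theta$ are those that equal $\sqrt T$, the rate for all of $\mathcal L$, at $G=\sqrt T$.

**Corollary 2.** *For $G\ge1$ we have $\overline{\mathsf S}_T(\mathcal L_G)=O((GT)^{1/3}\log^3T)$. For $\theta\in[0,\frac12]$, the bound $\tilde O(G^{1-2\theta}T^\theta)$ holds uniformly over $1\le G\le\sqrt T$ if and only if $\theta\ge1/3$. This is true for both $\underline{\mathsf S}_T(\mathcal L_G)$ and $\overline{\mathsf S}_T(\mathcal L_G)$.*

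## 7 Conclusion and Future Directions

The $\tilde O(T^{1/3})$ guarantee of KL-Calibration extends from bounded relative curvature to $L^{3/2}$, where it is tight, and to no larger $L^r$ space. For every symmetric class, swap and external regret have the same exponent exactly when the external exponent is at least $1/3$.

Two questions are left open here. The first is whether the swap exponent below the threshold depends only on $\theta$, and if so, how. The second is whether a similar threshold exists for more than two outcomes.

## A Deferred proofs in Section 3

We first show that, for a regular loss and any $q$ with $V=Tq(1-q)\ge1$,
$$J_T(\ell)\ge\frac{\sqrt V}8\int_q^{q+\sqrt V/(8T)}w(u)\,du. \tag{5}$$
Let $Z=T(\hat q-q)$. Then $\mathbb EZ^2=V$ and $\mathbb EZ^4\le3V^2+V\le4V^2$. Hölder's inequality gives $\mathbb E|Z|\ge V^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt V/2$, so $\mathbb EZ_+\ge\sqrt V/4$. Thus $T\,\mathbb E(\hat q-u)_+\ge\sqrt V/8$ for $u$ in the range of integration. Since $\mathsf{BREG}_{-\ell}(\hat q,q)\ge\int_q^1(\hat q-u)_+w(u)\,du$, inequality (5) follows.

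### A.1 Proof of Proposition 1

For $q\in(0,1)$, let $g=T\,\mathbb E[\gamma_{\hat q,q}]$. By (2), $g\le\pi\sqrt T$. Also,
$$\int g=T\,\mathbb E[\mathsf{KL}(\hat q,q)]\le \frac{T\,\mathbb E(\hat q-q)^2}{q(1-q)}=1.$$
Lemma 1(a) gives $J_T(\ell)\le\pi H_\ell(T^{-1/2})$. The upper bound follows from the theorem of Frongillo et al.

For the lower bound, use (5) with $q=\frac12$. Since $\varphi'\le\pi/2$, the range of integration contains $\varphi(E)$, where $E=[\frac12,\frac12+\frac1{8\pi\sqrt T}]$. Moreover, $w\,du=(\pi\kappa_\ell/v)\,dx\ge2\pi\kappa_\ell\,dx$. Hence
$$J_T(\ell)\ge\frac{\pi\sqrt T}8\int_E\kappa_\ell .$$
Lemma 1(b), with $f=g=\mathbb I_E$ and $s=T^{-1/2}$, gives $\sup_{\ell\in\mathcal C}J_T(\ell)\ge H_{\mathcal C}(T^{-1/2})/64$. ∎

### A.2 Proof of Theorem 1

Choose increasing integers $T_i\ge4^{i+1}$, $i\ge1$, such that $\epsilon_T\le4^{-i-2}$ for all $T\ge T_i$. Let $w_i\ge0$ be a smooth function with integral $2^{-i}$, supported in
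$$\big[4^{-i},\ 4^{-i}+2^{-i-4}T_{i+1}^{-1/2}\big]\subset[4^{-i},\,2\cdot4^{-i}].$$
The sum $w=\sum_iw_i$ is locally finite on $(0,1)$, hence smooth there, and $\int w=1$. The loss (1) therefore takes values in $[0,1]$ and belongs to $\mathcal L_2$.

For $T_i\le T<T_{i+1}$, take $q=4^{-i}$. Then $\sqrt V\ge2^{-i-1}\sqrt T\ge1$, and the interval in (5) contains the support of $w_i$. So $J_T(\ell)\ge4^{-i-2}\sqrt T\ge\epsilon_T\sqrt T$. ∎

## B Deferred proofs in Section 4

Let $N_j$ be the number of level-$j$ cells that ever become active. Activating two such cells requires $\Lambda4^{j-1}$ draws of their parent, so $N_j\le8T4^{-j}/\Lambda$ for $j\ge1$. Since $N_0=1$ and $\Lambda\ge8$,
$$N_j\le M_j:=\min(2^j,\,T4^{-j}). \tag{6}$$
In particular, only levels with $4^j\le T$ are used. These levels contain at most $2\sqrt T$ cells in total.

### B.1 Proof of Lemma 2

**The tests.** For $q\in I$ and $u\in U\setminus I$,
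$$\mathbb E_{y\sim q}[R_{I,u}(y)]=1+\frac{(q-b)(u-b)}{b(1-b)}\le1 .$$
The active cells cover $[0,1]$. So for every $q$, some active cell has $\mathbb E_{y\sim q}[\Delta(I,y)]\le0$. By the minimax theorem, step 2 is feasible.

Consider the sum of all $W_{I,u}$ over levels with $4^j\le T$. By step 2, it is a nonnegative supermartingale. Since $|U|\le T^2$, its initial value is at most $2T^3$. By Markov's inequality, with probability at least $1-\delta$ every final $W_{I,u}$ is at most $2T^3/\delta\le e^\Lambda$. We work on this event.

**The profile outside the cell.** Fix a level-$j$ cell $I$ that was drawn $n\ge1$ times, with average outcome $\rho\in U$. Put $h=2^{-j}$, so that $n\le\Lambda/h^2$. By the symmetry $x\mapsto1-x$, assume $\rho\ge z_I$. Then $g_I=n\gamma_{\rho,z_I}$ vanishes to the left of $x_I$ and is nonincreasing on $[x_I,1)$.

Let $b=\varphi(x_I+h/2)$. If $\rho\le b$, then $g_I$ vanishes to the right of $x_I+h/2$. Otherwise its integral over that region is $n\,\mathsf{KL}(\rho,b)=\log W_{I,\rho}\le\Lambda$. In both cases, monotonicity gives
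$$\int_{x_I+h/2}^1g_I\le\Lambda,\qquad g_I(x)\le\frac{\Lambda}{x-x_I-h/2}\le\frac{2\Lambda}{x-x_I}\quad\text{for }x\ge x_I+h. \tag{7}$$

**The peak.** Let $x'=\min(1,x_I+h)$. Then
$$\pi n(\rho-\varphi(x'))\le\frac{2\Lambda}h\,v(x').$$
Indeed, the left side is nonpositive unless $\varphi(x')<\rho$, and in that case $x'=x_I+h<1$ and (7) applies.

Since $v(x_I)\ge h/2$, we have $v\le(1+\pi)v(x_I)$ on $[x_I,x']$. Hence $\varphi(x')-z_I\le\pi h(1+\pi)v(x_I)$. Combining these estimates,
$$\sup g_I=\frac{\pi n(\rho-z_I)}{v(x_I)}\le(1+\pi)\Big(\frac{2\Lambda}h+\pi^2nh\Big)\le\frac{50\Lambda}h .$$
Together with (7), this proves the pointwise bound. It also gives $\int g_I\le\frac h2\cdot\frac{50\Lambda}h+\Lambda=26\Lambda$. ∎

### B.2 Proof of Theorem 2

Work on the event of Lemma 2, and let $\Gamma_j$ be the sum of $g_I$ over level $j$. The points $x_I$ of that level are $2^{-j}$ apart, so
$$\int\Gamma_j\le26\Lambda N_j,\qquad\Gamma_j\le200\Lambda2^j\sum_{i=1}^{2^j}\frac1i\le200\Lambda(j+1)2^j. \tag{8}$$

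**Regular losses.** Apply Lemma 1(a) with $a=200\Lambda(j+1)M_j$ and $s=M_j2^{-j}\le1$. When $4^j\le T$, definition (6) gives $1\le M_j\le T^{1/3}$ and $s^2\ge M_j^3/T$. Therefore
$$\int\kappa_\ell\,\Gamma_j\le200\Lambda(j+1)\,M_j\,H_\ell\Big(\sqrt{M_j^3/T}\Big).$$
Summing over $j\le\log_4T$ and using (3) proves the first claim.

**The log loss.** By (8),
$$\mathsf{KLCal}\le26\Lambda\Big(1+\sum_{j\ge1}\min\big(2^j,\,8T4^{-j}/\Lambda\big)\Big)=O(\Lambda+T^{1/3}\Lambda^{2/3}).$$

**Bounded losses.** Let $\ell\in\mathcal L$, not necessarily regular, and let $\mu=-\ell''$ on $(0,1)$. For $p\in(0,1)$ and any choice of supergradient, $\mathsf{BREG}_{-\ell}(\rho,p)$ is at most the $\mu$-integral of $|\rho-u|$ over the closed interval between $p$ and $\rho$. As $\mu$ has mass at most $4$, (8) gives
$$\mathsf{SReg}^\ell\le4\sup_x \frac{v(x)\Gamma(x)}\pi=O(\Lambda\sqrt T\log T).$$

**Expectation.** On every transcript, (2) and $v(x_I)\ge1/(2\sqrt T)$ give $\Gamma\le2\pi T^{3/2}$. With $\delta=T^{-2}$, the failure event contributes at most $2\pi H_{\mathcal C}(1)$ to the expectation. The term $m=1$ absorbs this. ∎

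## C Deferred proofs in Section 5

### C.1 The means and the swap direction

A *design with parameters* $(m,D,A,B)$ consists of a finitely supported random vector $X\in\mathbb R^m$ and a piecewise constant function $\psi:\mathbb R\to\mathbb R$ determined by $X$. Writing $\mathbb E_i=\mathbb E[\,\cdot\mid X_1,\dots,X_i]$, we require the following for all $1\le i\le m$ and $p\in\mathbb R$.

- **(D1)** $|X_i|\le D-1$, and $X=C+\zeta$, where $\zeta$ is uniform on $\{\pm1\}^m$ and independent of the random vector $C$.
- **(D2)** $|\psi(p)|\le A$, $\ |\mathbb E\psi(p)|\le1$, and $\mathbb E|\psi(p)|\le B$.
- **(D3)** $\mathbb E_i[\psi(p)]\,(X_i-p)\ge|X_i-p|$.
- **(D4)** $\mathbb E_i\big[|\psi(p)|\big]\,(1+|X_i-p|)\le B\big(1+\mathbb E_i[\psi(p)]\,(X_i-p)\big)$.

Condition (D3) will give the first-order gain, and (D4) will control the second-order cost. All four conditions remain true if $D$, $A$ or $B$ is increased.

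**Lemma 4.** *For all integers $k,j\ge0$, there is a design with*
$$m=\tbinom{k+j}k,\qquad D=2^{j+1}m,\qquad A=2^{k+1}-1,\qquad B=k+2 .$$

*Proof.* Taking $X_1=\zeta_1$ and $\psi(p)=\operatorname{sign}(\zeta_1-p)$ gives a design with parameters $(1,2,1,1)$. This covers the cases $k=0$ and $j=0$.

We next combine designs $(X,\psi)$ and $(X',\psi')$, with parameters $(m,D,A,B)$ and $(m',D',A',B')$, into a design with parameters
$$\big(m+m',\ D+2D',\ \max(2A+1,A',3),\ \max(B+1,B',3)\big). \tag{9}$$
Applying (9) to the designs for $(k-1,j)$ and $(k,j-1)$, in that order, proves the lemma by induction and Pascal's rule.

Draw the two designs and a uniform sign $\xi$ independently. Let $X^\star$ consist of $X_1,\dots,X_m$, followed by $X'_i+\xi(D+D')$ for $i=1,\dots,m'$. Condition (D1) is immediate. For $i>m$ we have $\xi X^\star_i\ge D+1$, so the first $i$ coordinates determine $X$, $\xi$ and $X'_1,\dots,X'_{i-m}$. We define $\psi^\star$ and check (D2)–(D4) in two cases.

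**Case $|p|\le D$.** Set
$$\psi^\star(p)=\psi(p)+\xi\,(|\psi(p)|+1).$$
Then $|\psi^\star(p)|=\xi\psi^\star(p)\in[1,2A+1]$. Averaging over $\xi$ turns $\psi^\star(p)$ into $\psi(p)$, and turns $|\psi^\star(p)|$ into $|\psi(p)|+1$. This gives (D2).

- For $i\le m$, (D3) is inherited from the first design. Condition (D4) holds with constant $B+1$, because (D3) bounds the extra term $1+|X_i-p|$.
- For $i>m$, the value $\psi^\star(p)$ is known and $\xi(X_i^\star-p)\ge1$. So (D3) holds, and (D4) holds with constant $2$.

**Case $|p|>D$.** Let $\eta=\operatorname{sign}(p)$ and $p'=p-\eta(D+D')$. Set
$$\psi^\star(p)=\begin{cases}\psi'(p')&\text{if }\xi=\eta,\\ -2\eta-\mathbb E\psi'(p')&\text{if }\xi=-\eta.\end{cases}$$
In the second branch, $-\eta\,\psi^\star(p)\in[1,3]$. The variable $\psi^\star(p)$ is independent of $X$, has mean $-\eta$, and satisfies $\mathbb E|\psi^\star(p)|\le\max(B',3)$. This gives (D2).

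- For $i\le m$, the difference $X_i-p$ has sign $-\eta$. So (D3) holds with equality, and (D4) holds with constant $\max(B',3)$.
- For $i>m$ and $\xi=\eta$, we have $X_i^\star-p=X'_{i-m}-p'$. Both conditions are inherited from the second design.
- For $i>m$ and $\xi=-\eta$, the value $\psi^\star(p)$ is known, and $X_i^\star-p$ has sign $-\eta$. So (D3) holds, and (D4) holds with constant $3$. ∎

### C.2 Proof of Lemma 3

**The adversary.** Draw the design of Lemma 4, and set
$$h=\tfrac18\sqrt{m/T},\qquad q_i=\tfrac12+hX_i,\qquad\Psi(p)=\psi\big((p-\tfrac12)/h\big).$$
The assumption $T\ge4^jm^3$ gives $hD\le\frac14$, so every $q_i$ lies in $[\frac14,\frac34]$. Split the rounds into $m$ consecutive epochs of length at most $\lceil T/m\rceil$. Given $X$, draw the outcomes independently, with mean $q_i$ in epoch $i$.

**Prediction errors.** Fix a round $t$ in epoch $i$. Condition on $C$ and on all coordinates of $\zeta$ except $\zeta_i$. There remain two equally likely values $q^+$ and $q^-$ of $q_i$, at distance $2h$.

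The forecaster has seen fewer than $T/m$ outcomes of this epoch. So the KL divergence between the two conditional laws of $p_t$ is at most
$$\frac Tm\cdot\frac{(2h)^2}{3/16}=\frac13 .$$
By Pinsker's inequality, their total variation distance is less than $\frac12$. Since $|p-q^+|+|p-q^-|\ge2h$ for all $p$, we get $\mathbb E|q_i-p_t|\ge h/2$.

Let $a_t=\mathbb E[\Psi(p_t)(y_t-p_t)]$. Given $(X,p_t)$, the outcome $y_t$ has mean $q_i$, so $a_t=\mathbb E[\Psi(p_t)(q_i-p_t)]$. Given $X_1,\dots,X_i$, the prediction $p_t$ is independent of $X$. We may therefore evaluate (D3) and (D4) at $(p_t-\frac12)/h$ and take expectations. Using also $|\Psi|\le A$, we obtain
$$a_t\ge\mathbb E|q_i-p_t|\ge\frac h2,\qquad\mathbb E\big[\Psi(p_t)^2(h+|q_i-p_t|)\big]\le AB(h+a_t)\le3AB\,a_t. \tag{10}$$

**The loss.** For $u\in\mathbb R$, let $d(u)=h+\min_{i'}|u-q_{i'}|$. Define $\ell$ by (1) with $w=h/d$. Then $w$ is continuous, $w\le1$, and
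$$\int w\le2mh\log(1+1/h)\le\Lambda_0\sqrt{m^3/T}.$$

**The swap function.** Let $\varepsilon=1/(12AB)$. For $p\in[0,1]$, define the real number $\sigma(p)$ by
$$\int_p^{\sigma(p)}\frac{du}{d(u)}=\varepsilon\,\Psi(p).$$
It exists and is unique because $1/d$ is positive and its integral diverges in both directions. Since $d(u)\le d(p)+|u-p|$,
$$\log\Big(1+\frac{|\sigma(p)-p|}{d(p)}\Big)\le\varepsilon|\Psi(p)|\le\frac1{12}.$$
Using $e^x-1\le2x$ on $[0,1]$ and $d(p)\le1$, we get
$$|\sigma(p)-p|\le2\varepsilon|\Psi(p)|\,d(p)\le\frac16. \tag{11}$$
If $p\notin[\frac14,\frac34]$, then (D3) with $i=m$ shows that the move is in the direction of $q_m$. Together with (11), this proves $\sigma(p)\in[0,1]$.

**The gain.** By (1) and (11),
$$\begin{aligned}\ell(p,y)-\ell(\sigma(p),y)&=\int_p^{\sigma(p)}(y-u)\,w(u)\,du\\&\ge h\varepsilon\Psi(p)(y-p)-h\varepsilon|\Psi(p)|\,|\sigma(p)-p|\\&\ge h\varepsilon\Psi(p)(y-p)-2h\varepsilon^2\Psi(p)^2d(p).\end{aligned}$$
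In epoch $i$, use $d(p_t)\le h+|q_i-p_t|$ and (10). The expected gain in round $t$ is at least
$$h\varepsilon a_t(1-6\varepsilon AB)=\frac{h\varepsilon a_t}2\ge\frac{h^2}{48AB}.$$
Since $Th^2=m/64$ and $AB\le(k+2)2^{k+1}$, the total is at least $m/(6144(k+2)2^k)$.

This expectation is over $X$, the outcomes and the forecaster's randomness. The first two are independent of the third, and $X$ determines $\ell$ and $\sigma$. Hence some fixed value of $X$ and some fixed outcome sequence attain the bound. ∎

### C.3 Proof of Theorem 3

Fix a forecaster. Take the outcome sequence and the loss $\ell_0$ from Lemma 3, and let $\bar\Gamma$ be the profile in (4). It is finite on $(0,1)$, since $\bar\Gamma\le\pi T/v$.

Put $s=\sqrt{m^3/T}$ and $f=\kappa_{\ell_0}/\Lambda_0$. Then $0\le f\le1$ and $\int f\le s$. By (4), Lemma 1(b) and Lemma 3,
$$\sup_{\ell\in\mathcal C}\sup_\sigma\mathbb E[\mathsf{SReg}^\ell_\sigma]\ge\frac{H_{\mathcal C}(s)}{\Lambda_0}\int\kappa_{\ell_0}\bar\Gamma\ge\frac{m\,H_{\mathcal C}(s)}{6144\,(k+2)\,2^k\Lambda_0}.$$
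Since $\Lambda_0\le4\log(2T)$, the theorem follows. ∎

## D Deferred proofs in Section 6

### D.1 Proof of Theorem 4

By Proposition 1,
$$\theta=\limsup_{n\to\infty}\log_nH_{\mathcal C}(n^{-1/2})\in[0,\tfrac12].$$
By monotonicity, $n$ may range over either the integers or the reals.

**Upper bounds.** Let $\theta'>\theta$ with $\theta'\ge1/3$. Then $H_{\mathcal C}(n^{-1/2})=O(n^{\theta'})$ for all real $n\ge1$. Hence
$$mH_{\mathcal C}\big(\sqrt{m^3/T}\big)=O(T^{\theta'}m^{1-3\theta'})=O(T^{\theta'}).$$
Theorem 2 gives $\overline\theta\le\max(\theta,\frac13)$. Since $\theta\le\underline\theta\le\overline\theta$, this proves (a) and the upper bound in (b).

**Choice of parameters.** Let $\theta<1/3$. Put $\beta=1-3\theta$ and $\lambda=2^{-1/\beta}\le\frac12$. For each $j$, take
$$k=\lfloor\lambda j\rfloor,\qquad m=\tbinom{k+j}k,\qquad T_j=4^jm^3 .$$
By Stirling's formula, $(\log_2m)/j$ tends to
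$$\tau=(1+\lambda)\log_2(1+\lambda)-\lambda\log_2\lambda\le1.4 .$$
Therefore $(\log_2T_j)/j\to2+3\tau\le6.2$. Since $-\beta\log_2\lambda=1$, we also have
$$\frac{\log_2(m^\beta2^{-k})}j\to\beta\tau-\lambda=\beta(1+\lambda)\log_2(1+\lambda)\ge\frac{\beta\lambda}{\log 2}\ge1.4\,\beta\lambda .$$
As $c(\theta)=\beta\lambda/5$ and $1.4/6.2>1/5$, all large $j$ satisfy
$$m^{1-3\theta}\,2^{-k}\ge T_j^{\,c(\theta)}. \tag{12}$$

**Lower bound.** Take integers $n\to\infty$ with $H_{\mathcal C}(n^{-1/2})=n^{\theta+o(1)}$. Put $j=\lfloor\log_4n\rfloor$ and $T=nm^3\in[T_j,4T_j)$. Since $k=O(\log T)$, Theorem 3 and (12) give
$$\underline{\mathsf S}_T(\mathcal C)\ge T^{-o(1)}\,m\,2^{-k}n^\theta=T^{\theta-o(1)}\,m^{1-3\theta}2^{-k}\ge T^{\theta+c(\theta)-o(1)}.$$

Now suppose $\mathsf{Ext}_T(\mathcal C)=T^{\theta+o(1)}$. Then $H_{\mathcal C}(n^{-1/2})=n^{\theta+o(1)}$ along all real $n\to\infty$. Given any large $T$, choose the largest $j$ with $T_j\le T$, and put $n=T/m^3\ge4^j$. Since $\log T_j/\log T\to1$, the same calculation applies. ∎

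### D.2 Proof of Corollary 1

(a) Under the stated condition, every term in Theorem 2 is $\tilde O(T^{1/3})$. The converse follows from Proposition 1 and $\mathsf{Ext}_T\le\overline{\mathsf S}_T$.

(b) Hölder's inequality gives $H_{\mathcal B_r}(s)\le s^{-1/r}$, and a scaled indicator attains equality. Proposition 1 then gives the external regret, which also bounds swap regret from below. The terms in Theorem 2 equal $T^{1/(2r)}m^{1-3/(2r)}$, and their supremum is $T^{\max(1/(2r),\,1/3)}$. For $r>3/2$, Theorem 4(b) gives the remaining lower bound with any $c_r<c(1/(2r))$.

(c) Here $w(u)=\alpha(1-\alpha)u^{\alpha-2}$. Inequality (5) with $q=2/T$ gives the known external regret bound $\Omega(T^{1-\alpha})$ (Frongillo et al., 2026, Proposition 1.15). This excludes $\alpha<2/3$. For $\alpha\ge2/3$, the inequality $\varphi(x)\ge x^2$ gives $\kappa_\ell(x)\le x^{2\alpha-2}\le x^{-2/3}$. Hence $H_\ell(s)\le3s^{-2/3}$, and Theorem 2 applies. ∎

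### D.3 Proof of Corollary 2

Every $\ell\in\mathcal L_G$ has $\kappa_\ell\le G$ and $\int\kappa_\ell\le1$. For $\theta\in[0,\frac12]$, it follows that
$$H_\ell(s)\le\min(G,1/s)\le G^{1-2\theta}s^{-2\theta}.$$
If $\theta\ge1/3$, Theorem 2 gives $\overline{\mathsf S}_T(\mathcal L_G)=O(G^{1-2\theta}T^\theta\log^3T)$. The choice $\theta=1/3$ is the first claim.

If $\theta<1/3$, take $k$, $m$ and $T=T_j$ as in Appendix D.1, and let $G=2^j=\sqrt{T/m^3}$. Multiply the loss of Lemma 3 by $G/\Lambda_0$. The new weight is continuous, is at most $G$, and has integral at most $1$. The new loss therefore belongs to $\mathcal L_G$. Since $G^{1-2\theta}T^\theta=Gm^{3\theta}$, Lemma 3 and (12) give, for all large $j$,
$$\underline{\mathsf S}_T(\mathcal L_G)\ge\frac{Gm}{6144\,(k+2)\,2^k\Lambda_0}=\Omega\Big(G^{1-2\theta}T^\theta\cdot\frac{T^{c(\theta)}}{\log^2T}\Big).$$
This exceeds $G^{1-2\theta}T^\theta$ by a polynomial factor. ∎
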